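# Merging Experts' Causal Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker who replaces her experts' causal models by a single merged model needs to know that their conclusions survive, and that the order of merging is irrelevant. Alrajeh, Chockler, and Halpern established this for fully compatible models: the merge is well defined and acyclic, preserves ancestry and causal formulas, and is commutative and associative. We give a short, self-contained proof of their whole theorem. One fact about the parents of a variable yields acyclicity, preservation of ancestry, and associativity. Formulas are preserved because a solution of the merged model still satisfies the equations that the merge discarded.

## 1. Introduction

Suppose that several experts each give a policymaker a causal model of the same situation. The models use overlapping sets of variables, and each is more detailed than the others in some places. She would like one model that keeps the most detailed account of every variable.

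Bradley, Dietrich, and List [3] showed that no rule for aggregating arbitrary causal judgments meets a certain list of natural requirements. Alrajeh, Chockler, and Halpern [1] (ACH from now on) therefore merge only models that are *compatible*. Their main theorem, Theorem 4.8 of [1], establishes seven properties of the merge. (All numbering and comparisons refer to the arXiv version of May 2020.)

ACH's proof, the only one that we know of, has three substantial parts. Preservation of ancestry takes three inductions along paths. Preservation of formulas takes a simultaneous induction on depth for both models, ending in a chain of ten equivalences. Associativity is split into cases according to how many models contain a given variable. The last case needs transitivity of the domination relation, which is proved by constructing an infinite sequence of variables and extracting a cycle. Friedenberg and Halpern [5] prove associativity of a different merge operator, again by cases and transitivity.

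We avoid these inductions, the case split, and transitivity. The proof has three steps.

1. An expert's graph can be recovered from the merged graph by bypassing the variables that she does not mention. This follows directly from the definitions, and gives preservation of ancestry and acyclicity.
2. A solution of the merged model satisfies an expert's equations, as we can check one equation at a time. Since her model has only one solution, the two models agree on her formulas.
3. If two orders of merging select equations for a variable from different experts, then by step 1 these equations have the same parents. Compatibility then makes them equal.

Several ingredients come from earlier work. Bypassing variables is the directed part of Verma's *latent projection* [9] (see also [4]), which is known to preserve ancestry [8]. ACH also cut paths at shared variables, and they obtain a case of step 1 as a by-product of their inductions. We prove it first and derive the rest from it. Restricting a solution to fewer variables is familiar from the marginalization of structural models [2]. Halpern [6] proves, by induction, a result related to step 2 for conservative extensions. We do not assume any of these results.

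Section 2 fixes notation, Section 3 states and proves the theorem, and Section 4 concludes.

## 2. Causal Models

We use the framework of Halpern and Pearl [7], with the conventions of ACH. A *causal model* $M=((\mathcal U,\mathcal V,\mathcal R),\mathcal F)$ has a set $\mathcal U$ of exogenous variables and a disjoint finite set $\mathcal V$ of endogenous variables. We put $\mathcal W=\mathcal U\cup\mathcal V$. Each variable $C$ has a nonempty range $\mathcal R(C)$. Each $C\in\mathcal V$ has an equation $\mathcal F(C)$, which gives its value in terms of the other variables.

The variables on which $\mathcal F(C)$ actually depends are the *parents* of $C$, denoted $\mathit{Par}_M(C)$. Exogenous variables have no parents. Like ACH, we regard $\mathcal F(C)$ as a function of the parents alone, so an equation keeps its parents when it is moved to another model. For a model $M_i$ we write $\mathcal U_i$, $\mathcal W_i$, $\mathit{Par}_i$, and so on.

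The *causal graph* has an edge to each variable from each of its parents. Our *paths* are directed, have at least one edge, and may repeat nodes. We call $A$ an *ancestor* of $B$ if there is a path from $A$ to $B$. A model is *acyclic* if no variable is its own ancestor. The models to be merged are always assumed to be acyclic.

A *context* $\vec u$ assigns values to the exogenous variables. A context and an intervention $\vec Y\gets\vec y$, where $\vec Y\subseteq\mathcal W$, place one *constraint* on each variable $C$:

- if $C\in\vec Y$, then $C$ has the value given by $\vec y$;
- if $C\in\mathcal U-\vec Y$, then $C$ has the value given by $\vec u$;
- if $C\in\mathcal V-\vec Y$, then $C$ satisfies the equation $\mathcal F(C)$.

In an acyclic model exactly one assignment meets all the constraints, since we can evaluate parents before their children. We call it the *solution*. If $\psi$ is a Boolean combination of events $C=c$, then $(M,\vec u)\models[\vec Y\gets\vec y]\psi$ means that $\psi$ is true of the solution. Expressions $[\vec Y\gets\vec y]\psi$, with $\vec Y$ possibly empty, are *causal formulas*.

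## 3. Merging Compatible Causal Models

### 3.1. Full compatibility

The definitions in this subsection are due to ACH. Fix a *default setting* $\vec v^*$ of the exogenous variables of all the models under discussion. Domination, compatibility, and merging are relative to $\vec v^*$, which we omit from the notation.

Contexts $\vec u_1$ for $M_1$ and $\vec u_2$ for $M_2$ are *compatible with $\vec v^*$* if they agree on $\mathcal U_1\cap\mathcal U_2$ and give their remaining variables the default values. For example, the restrictions $\vec v^*_1$ and $\vec v^*_2$ of $\vec v^*$ to $\mathcal U_1$ and $\mathcal U_2$ form such a pair.

A variable $B\in\mathcal W_i$ is an *immediate $M_i$-ancestor of $C$ in $M$* if some path in $M$ from $B$ to $C$ has no interior node in $\mathcal W_i$. Any path to $C$ with more than one edge has a parent of $C$ as an interior node. Hence

$$\text{if }\mathit{Par}_M(C)\subseteq\mathcal W_i,\text{ then the immediate $M_i$-ancestors of $C$ in $M$ are its parents in $M$.}\tag{1}$$

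**Definition 3.1.** [Domination] Let $M_1$ and $M_2$ agree on the ranges of their shared variables, and let $C\in\mathcal W_1\cap\mathcal W_2$. We write $M_1\succeq_C M_2$ if both of the following hold.

- **MI1.** $\mathit{Par}_2(C)$ is the set of immediate $M_2$-ancestors of $C$ in $M_1$.
- **MI4.** Put $\vec X=(\mathcal W_1\cap\mathcal W_2)-\{C\}$. Whenever $\vec u_1$ and $\vec u_2$ are compatible with $\vec v^*$, for all $\vec x$ and $c$,
$$(M_1,\vec u_1)\models[\vec X\gets\vec x](C=c)\quad\text{iff}\quad(M_2,\vec u_2)\models[\vec X\gets\vec x](C=c).$$

We write $M_1\sim_C M_2$ if $M_1\succeq_C M_2$ and $M_2\succeq_C M_1$.

We have kept ACH's names for the conditions. Note that MI4 is symmetric in the two models, and that MI1 implies $\mathit{Par}_2(C)\subseteq\mathcal W_1$.

**Lemma 3.2.** *If $M_1\succeq_C M_2$ and $\mathit{Par}_1(C)\subseteq\mathcal W_2$, then $\mathit{Par}_1(C)=\mathit{Par}_2(C)$. If also $C\in\mathcal V_1\cap\mathcal V_2$, then $\mathcal F_1(C)=\mathcal F_2(C)$.*

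**Proof.** The parents agree by MI1 and (1). They all lie in $\vec X$, so under $\vec X\gets\vec x$ the value of $C$ in $M_i$ is $\mathcal F_i(C)$ evaluated at $\vec x$. By MI4, these two values agree for every $\vec x$. ∎

**Definition 3.3.** [Full compatibility] $M_1$ and $M_2$ are *fully compatible* if they agree on the ranges of their shared variables, and $M_1\succeq_C M_2$ or $M_2\succeq_C M_1$ holds for each shared variable $C$ that is endogenous in at least one of them.

**Definition 3.4.** [Merging] Let $M_1$ and $M_2$ be fully compatible. Say that $M_1$ *supplies* $C$ if $C\in\mathcal V_1-\mathcal V_2$, or if $C\in\mathcal V_1\cap\mathcal V_2$ and $M_1\succeq_C M_2$. The definition for $M_2$ is symmetric. The model $M_1\oplus M_2$ has the variables $\mathcal W_1\cup\mathcal W_2$, with their given ranges. Those in $\mathcal V_1\cup\mathcal V_2$ are endogenous, and the rest are exogenous. The equation for $C$ is $\mathcal F_i(C)$ if $M_i$ supplies $C$.

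**Example 3.5.** Take all variables to be binary. Let $M_1$ have the exogenous variable $U$ and the equations $A=U$, $B=A$, and $C=B$. Let $M_2$ have the exogenous variables $U$ and $U'$ and the equations $A=U\wedge U'$ and $C=A$. If the default value of $U'$ is 1, then $M_2\succeq_A M_1$ and $M_1\succeq_C M_2$. The merged equations are $A=U\wedge U'$, $B=A$, and $C=B$.

The edge $A\to C$ of $M_2$ is gone, but we recover it by bypassing $B$. The equation $A=U$ of $M_1$ is gone too, but it remains true when $U'$ has its default value. These are the first two steps of the proof in miniature. ∎

### 3.2. Properties of the merged model

We can now state ACH's theorem. Parts (a)–(c) say that the merge is a legitimate acyclic model. Parts (d) and (e) say that it retains what each expert believes. Parts (f) and (g) say that the order of merging does not matter.

**Theorem 3.6** (ACH, Theorem 4.8)**.** *Let $M_1$, $M_2$, and $M_3$ be pairwise fully compatible.*

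- *(a) If $M_1\sim_C M_2$, then $\mathit{Par}_1(C)=\mathit{Par}_2(C)$, and $\mathcal F_1(C)=\mathcal F_2(C)$ when these are defined.*
- *(b) $M_1\oplus M_2$ is well defined.*
- *(c) $M_1\oplus M_2$ is acyclic.*
- *(d) For $A,B\in\mathcal W_1$, $A$ is an ancestor of $B$ in $M_1$ iff it is one in $M_1\oplus M_2$.*
- *(e) Let the contexts $\vec u$ for $M_1\oplus M_2$ and $\vec u_1$ for $M_1$ be compatible with $\vec v^*$. For every causal formula $\varphi$ whose variables are in $\mathcal W_1$,*
$$(M_1,\vec u_1)\models\varphi\quad\text{iff}\quad(M_1\oplus M_2,\vec u)\models\varphi.$$
- *(f) $M_1\oplus M_2=M_2\oplus M_1$.*
- *(g) If the pairs $(M_1\oplus M_2,\,M_3)$ and $(M_1,\,M_2\oplus M_3)$ are fully compatible, then $(M_1\oplus M_2)\oplus M_3=M_1\oplus(M_2\oplus M_3)$.*

ACH state (e) for formulas whose variables are in $\mathcal V_1$. Allowing exogenous variables as well takes no extra work.

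**Proof.** Until part (g), $M_1$ and $M_2$ can be any two fully compatible acyclic models.

*Parts (a), (b), and (f).* If $M_1\sim_C M_2$, then $\mathit{Par}_1(C)\subseteq\mathcal W_2$ by MI1, so Lemma 3.2 gives (a). By compatibility, every $C\in\mathcal V_1\cup\mathcal V_2$ is supplied by at least one model. If both supply it, then their equations agree by (a). This proves (b). Part (f) holds because Definition 3.4 is symmetric. Thus, whatever we prove about $M_1$ also applies to $M_2$.

*Parts (c) and (d).* Write $M=M_1\oplus M_2=((\mathcal U,\mathcal V,\mathcal R),\mathcal F)$. We claim that, for all $C\in\mathcal W_1$,

$$\mathit{Par}_1(C)\text{ is the set of immediate $M_1$-ancestors of $C$ in $M$.}\tag{2}$$

If $\mathit{Par}_M(C)=\mathit{Par}_1(C)$, this follows from (1). Otherwise $M_2$ supplies $C$, and $M_2\succeq_C M_1$. (For $C\in\mathcal V_1$, this is what supplying means. For $C\in\mathcal U_1$, the variable $C$ has a parent in $M_2$ but no ancestor in $M_1$, which rules out $M_1\succeq_C M_2$.) Now $C$ and all the variables outside $\mathcal W_1$ have the same parents in $M$ as in $M_2$. So the paths to $C$ with no interior node in $\mathcal W_1$ are the same in $M$ and $M_2$, and (2) is just condition MI1 for $M_2\succeq_C M_1$.

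By (2), every edge of $M_1$ can be replaced by a path in $M$. Conversely, given a path in $M$ from $A\in\mathcal W_1$ to $B\in\mathcal W_1$, cut it at each visit to $\mathcal W_1$. By (2), every piece can be replaced by an edge of $M_1$. This proves (d), including the case $A=B$. So a variable that is its own ancestor in $M$ would be its own ancestor in $M_1$ or $M_2$, which proves (c).

*Part (e).* Let $\varphi$ be $[\vec Y\gets\vec y]\psi$, and let $s$ be the solution of $M$ in context $\vec u$ under $\vec Y\gets\vec y$. It suffices to show that $s$ meets the constraint that $M_1$, $\vec u_1$, and $\vec Y\gets\vec y$ place on each $C\in\mathcal W_1$. Then $s$ restricts to the unique solution of these constraints, so $\psi$ has the same truth value in both models.

If $C\in\vec Y$, or $C\in\mathcal U$, or $M_1$ supplies $C$, then the constraint is the same as in $M$. So suppose that $C\notin\vec Y$ and $M_2$ supplies $C$. Then MI4 holds for $C$, whichever model dominates. Let $\vec X$ be as in MI4, and let $\vec x$ consist of the values that $s$ gives to $\vec X$.

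The restriction of $s$ to $\mathcal W_2$ is the solution of $M_2$ in context $\vec v^*_2$ under $\vec X\gets\vec x$. Indeed:

- the variables in $\vec X$ have the values $\vec x$;
- the variables in $\mathcal U_2-\mathcal W_1$ lie outside $\vec Y$, and $\vec u$ gives them their default values;
- $C$ and the variables in $\mathcal V_2-\mathcal W_1$ lie outside $\vec Y$, and have the same equations in $M$ as in $M_2$.

Hence MI4 gives
$$(M_1,\vec v^*_1)\models[\vec X\gets\vec x](C=s(C)).\tag{3}$$
If $C\in\mathcal U_1$, then (3) says that $s(C)$ is the default value of $C$. This is also its value in $\vec u_1$, since $C\notin\mathcal U$. If $C\in\mathcal V_1$, then $M_2\succeq_C M_1$, so $\mathit{Par}_1(C)\subseteq\vec X$, and (3) says that $s$ satisfies the equation $\mathcal F_1(C)$. Either way, the constraint is met.

*Part (g).* Both sides have the variables $\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3$, with the same ranges, and the endogenous variables $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$. Fix an endogenous variable $C$. Merging only copies equations, so one side uses some $\mathcal F_i(C)$ and the other uses some $\mathcal F_j(C)$. We may assume that $i\ne j$. By pairwise compatibility, we can name the indices so that $M_i\succeq_C M_j$. Then $P=\mathit{Par}_j(C)$ is contained in $\mathcal W_i$.

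On the side that uses $\mathcal F_j(C)$, the parent set of $C$ is $P$. This side is obtained from $M_i$ by one or two merges. Undo them one at a time, ending at $M_i$. Each model that we reach contains $\mathcal W_i$, and hence $P$, so by (1) and (2) the parent set of $C$ remains $P$. Thus $\mathit{Par}_i(C)=P\subseteq\mathcal W_j$, and Lemma 3.2 gives $\mathcal F_i(C)=\mathcal F_j(C)$. ∎

### 3.3. Partial compatibility

The arXiv version of [1] also states an analogue of the theorem for *partially* compatible models (Theorem 4.13), with the proof omitted. There MI1 is replaced by a condition on shared variables only. We do not treat that statement, because its part (a) fails as written.

To see this, let $M_1$ have the single equation $C=A$ and $M_2$ the single equation $C=B$. Here $A$ and $B$ are binary exogenous variables with default value 0, each occurring in just one model. Then MI4 holds. The condition replacing MI1 holds trivially in both directions, since $C$ is the only shared variable. So each model weakly dominates the other with respect to $C$, although the parents of $C$ differ.

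## 4. Conclusions

We have derived all of ACH's merging theorem from Lemma 3.2, the description (2) of an expert's graph, and the uniqueness of solutions in acyclic models.

The argument for associativity does not depend on there being three models, since any number of merges can be undone in the same way. So, for a finite family of pairwise fully compatible models, any two ways of ordering and bracketing their merge give the same model, provided that both are defined. A policymaker who finds one way to merge all the models in such a family need not try any other.
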